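# Coded Computing at Low Redundancy: The Price of Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

General coded computing protects the evaluation of a nonlinear function on $K$ inputs against $S$ stragglers among $N$ workers. The guarantee of the learning-theoretic framework LeTCC deteriorates with both the slope and the curvature of the function, although an affine function of any slope can be recovered exactly with $N=K+S$. We determine, up to constant factors, the best guarantee that depends on the curvature $\nu$ alone, over all encoders and decoders, for inputs of dimension at least $K$. For $K+S\le N\le(2-\delta)K$, the minimax mean squared error of deterministic schemes is
$$\Theta\Big(\nu^2\min\Big\{1,\frac{KS\log(2S)}{(N-K)^2}\Big\}\Big).$$
The logarithm disappears at $N=2K$: from there until replication becomes exact, the error is $\Theta(\nu^2S/N)$. Randomized schemes have minimax error $\Theta(\nu^2S/(N-K))$ in the first range. Thus, small error takes about $\sqrt{KS\log(2S)}$ extra workers without randomness, and about $S$ with it.

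## 1 Introduction

*Coded computing* protects a distributed computation against *stragglers*, workers that miss their deadline [1, 2]. A master node that needs $f(x_1),\dots,f(x_K)$ uses three layers:

1. *The Encoding Layer* turns the $K$ inputs into $N$ coded inputs.
2. *The Computing Layer* applies $f$ to each coded input on a separate worker. Up to $S$ results are lost.
3. *The Decoding Layer* estimates the desired values from the remaining results.

The two ends of this problem are understood. If $f$ is affine, a maximum distance separable code is exact with $N=K+S$. If $f$ is arbitrary, replication is exact with $N=K(S+1)$. Approximate schemes are needed in between.

Moradi, Tahmasebi and Maddah-Ali [3] proposed judging such schemes by an end-to-end mean squared error, and derived the spline-based scheme LeTCC from this loss. For a $q$-Lipschitz function with second derivative at most $\nu$, their Theorems 3 and 4 bound the noiseless loss by
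$$C_{\rm batch}\,(q^2+\nu^2)\,(S+1)^3N^{-3},$$
where $C_{\rm batch}$ depends on the inputs. The rate $S^3N^{-3}$ is also the worst-case guarantee in the extended version [4].

This bound leaves two things unexplained. First, it charges for the slope $q$, which costs a classical code nothing, so it does not vanish for affine functions. Second, it hides the dependence on $K$. It therefore does not describe the regime of small $N/K$, which [3] identifies as the more practical one.

> **Objective:** Find the best guarantee that holds for every batch and depends on $f$ only through its curvature, for numbers of workers between $K+S$ and $K(S+1)$.

We show that the answer is governed by one parameter of a real linear code, which we call its *spike energy*. It measures how much energy a codeword can place on $S$ coordinates while all its other coordinates stay bounded.

**Contributions:**

- We introduce a scheme that uses parity checks of many different lengths, and bound its loss by the spike energy of the resulting code (Section 3).
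- We find the optimal order of the spike energy, including an unavoidable factor $\log(2S)$ (Theorems 1 and 2).
- We show that this parameter also limits schemes that are nonlinear, non-systematic, or adapted to the batch. This gives the minimax loss and a transition at $N=2K$ (Theorem 3).
- We find the minimax loss of randomized schemes at low redundancy, in noiseless and noisy computation. It can be smaller by a factor of order $\sqrt K$ (Theorem 4).

## 2 Preliminaries and Problem Definition

### 2.1 Notations

We write $[n]=\{1,\dots,n\}$, and $e_k$ for the standard basis vectors. The norm $\|\cdot\|$ is Euclidean (Frobenius for arrays), and $\log$ is the natural logarithm. The vector $v_T$ agrees with $v$ on $T$ and is zero elsewhere. The orthogonal projector onto $U$ is $P_U$. We write $A\asymp B$ if $A/B$ lies between two positive absolute constants, and $A\asymp_\delta B$ if these constants may depend on $\delta$.

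### 2.2 Problem Setting

The batch $x_1,\dots,x_K$ lies in the unit ball of $\mathbb R^d$. The function $f:\mathbb R^d\to\mathbb R^m$ belongs to
$$\mathcal C_\nu=\{f:\ \|Df(x)-Df(x')\|_{\rm op}\le\nu\|x-x'\|\ \text{ for all }x,x'\},\qquad \nu>0.$$

A *scheme* consists of coded inputs $\tilde x_1,\dots,\tilde x_N\in\mathbb R^d$ and a decoder. Both may depend arbitrarily on the batch and on the parameters. The scheme learns about $f$ only through the workers.

Worker $n$ returns $f(\tilde x_n)+\epsilon_n$. The noise vectors have mean zero, satisfy $\mathbb E\|\epsilon_n\|^2\le\sigma_0^2$, and are independent of each other and of everything else. The decoder receives the results of a set $\mathcal F\subseteq[N]$ with $|\mathcal F|\ge N-S$, where $1\le S<N$. Except in Theorem 4, we take $\sigma_0=0$.

## 3 Proposed Framework: MSCC

Our scheme, Multi-Scale Coded Computing (MSCC), applies a linear code to the tangent map of $f$. Let $\bar x$ be the mean of the batch, and put
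$$y_k=f(\bar x)+Df(\bar x)(x_k-\bar x),\qquad\text{so that}\qquad\|y_k-f(x_k)\|\le2\nu .$$
Fix a space of parity checks $U\subseteq\mathbb R^K$ that contains the all-ones vector $\mathbf 1$, and let $p=\dim U\le N-S$.

1. **Encoding Layer:** Choose $g_1,\dots,g_{p+S}\in U$, each with coordinate sum $1$, so that any $p$ of them form a basis of $U$. A generic choice works. For a small $\eta>0$, the first $p+S$ workers receive the *probes*
$$\tilde x_n=(1-\eta)\bar x+\eta\sum_k g_{nk}x_k .$$
The other workers receive raw inputs, distributed as evenly as possible.
2. **Computing Layer:** Each worker evaluates $f$. Let $T\subseteq[K]$ be the set of inputs for which no raw result arrives.
3. **Decoding Layer:** From any $p$ probes, the master forms a finite-difference estimate $\tilde y$ of $P_Uy$ (Appendix B.1). It then solves the convex program
$$\hat y\in\arg\min\Big\{\max_{k\notin T}\|z_k-f(x_k)\|:\ P_Uz=\tilde y\Big\}.$$
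It outputs the raw result for $k\notin T$, and $\hat y_k$ for $k\in T$.

For small $\eta$, all coded inputs are convex combinations of the batch. Their coefficients do not depend on the batch or on $\nu$.

### 3.1 Objective

We use the loss of [3],
$$\mathcal R(\hat f)=\mathbb E\Big[\frac1K\sum_{k=1}^K\|\hat f(x_k)-f(x_k)\|^2\Big],$$
and study its minimax value
$$\mathcal R_{\rm det}=\sup_{\rm batch}\ \inf_{\rm scheme}\ \sup_{f\in\mathcal C_\nu,\ \mathcal F}\ \mathcal R(\hat f).$$
Taking the worst $\mathcal F$ is the same as taking the worst straggler distribution. When $\sigma_0>0$, the inner supremum also covers the noise law. We define $\mathcal R_{\rm rand}$ in the same way for schemes drawn at random, with $f$ and $\mathcal F$ fixed before the draw.

**Definition 1 (Spike energy).** For a subspace $V\subseteq\mathbb R^n$, let
$$\mathcal E_s(V)=\sup\big\{\|v_T\|^2:\ v\in V,\ |T|\le s,\ \|v_k\|\le1\text{ for all }k\notin T\big\}.$$
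When $m>1$, each entry $v_k$ lies in $\mathbb R^m$, and $v\in V$ is understood componentwise. All our bounds hold for every $m$.

**Proposition 1.** *If $\eta$ is small enough, depending only on $g_1,\dots,g_{p+S}$, and $|T|\le s$, then MSCC satisfies*
$$\mathcal R(\hat f)\le\frac{18\nu^2s}{K}+\frac{72\nu^2}{K}\,\mathcal E_s(U^\perp).\tag{1}$$

The proof is in Appendix B.1. The two terms have different sources.

- The first is the **curvature at the missing inputs**.
- The second is the **curvature at the received inputs, amplified by the parity checks**. It dominates at low redundancy.

## 4 Main Results

**Encoder Design:** By (1), we need few parity checks whose kernel has small spike energy. Our checks are sums over the blocks of several partitions of $[K]$. A constant number of partitions have blocks of size about $K/r$, where $r$ is the budget of extra workers. After these, the $t$-th partition has blocks about $t\log(2S)$ times as long.

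A spike of height $a$ stands out from the bounded coordinates in every block much shorter than $a$. Taller spikes are therefore tested by proportionally more checks. The total number of checks is a harmonic sum and stays within the budget.

**Theorem 1 (Upper bound for spike energy).** *There is an absolute constant $C_1$ with the following property. Suppose $r\le K$ and $C_1KS\log(2S)\le r^2$. Then there are at most $r/2$ subsets of $[K]$ such that the space $V$ of vectors summing to zero on each of them satisfies*
$$\mathcal E_S(V)\le C_1(K/r)^2S\log(2S).$$

The proof is in Appendix B.2.

**Limits of the Design:** The logarithm comes from paying for each block length separately. The next theorem shows that every code pays it.

**Theorem 2 (Lower bound for spike energy).** *Let $\alpha\in(0,1)$, and let $r,s\ge1$ be integers with $r\le(1-\alpha)n$. Every subspace $V\subseteq\mathbb R^n$ of codimension at most $r$ satisfies*
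$$\mathcal E_s(V)\ge c(\alpha)\min\{n,\ (n/r)^2s\log(2s)\},$$
*where $c(\alpha)>0$ depends only on $\alpha$.*

The proof, in Appendix B.3, starts from a unit codeword with a large peak. Among $\log s$ dyadic levels of magnitude, some level carries little of its energy. After scaling to that level, the codeword has a tall peak and few entries above $1$. We add many such codewords while keeping the remaining entries bounded.

**Convergence Rate:** An arbitrary scheme need not contain raw inputs or parity checks. Nevertheless, we can associate with it a linear code whose spike energy bounds its loss from below.

**Theorem 3 (Deterministic schemes).** *Let $d\ge K$, $N\ge K+S$ and $\delta\in(0,1)$.*

*(i) If $N\le(2-\delta)K$, then*
$$\mathcal R_{\rm det}\asymp_\delta\nu^2\min\Big\{1,\frac{KS\log(2S)}{(N-K)^2}\Big\}.$$

*(ii) If $2K\le N<K(S+1)$, then $\mathcal R_{\rm det}\asymp\nu^2S/N$.*

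*MSCC attains both upper bounds in every dimension $d$, with absolute constants. Both lower bounds hold for scalar functions. They remain true if $f$ must also be $q$-Lipschitz, for any $q\ge\nu\sqrt K$.*

The proof is in Appendix B.4. The two outer ranges are elementary. If $N\ge K(S+1)$, replication gives $\mathcal R_{\rm det}=0$. If $N<K+S$, the results cannot determine a linear function on an independent batch, so $\mathcal R_{\rm det}=\infty$.

**Randomized Encoding:** The hard function in Theorem 3 has its curvature aligned with the parity checks. Drawing the checks at random prevents this alignment.

**Theorem 4 (Randomized schemes).** *Let $d\ge K$ and $K+S\le N\le(2-\delta)K$. Assume either that $\sigma_0=0$, or that $\sigma_0\le\nu$ and $N\ge K+12S$. Then*
$$\mathcal R_{\rm rand}\asymp_\delta\sigma_0^2+\frac{\nu^2S}{N-K}.$$

The proof is in Appendix B.5. For $N\ge K+12S$, the optimal scheme uses Gaussian combinations of the inputs and least squares, with no finite differences.

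## 5 Comparison with Existing Guarantees

Theorems 3 and 4 determine exactly when the noiseless loss can be $o(\nu^2)$ as $K\to\infty$, with $\delta$ fixed and $N\ge K+S$.

| Schemes | Workers | Loss $o(\nu^2)$ is achievable if and only if |
|---|---|---|
| deterministic | $N\le(2-\delta)K$ | $N-K=\omega\big(\sqrt{KS\log(2S)}\big)$ |
| randomized | $N\le(2-\delta)K$ | $N-K=\omega(S)$ |
| deterministic | $N=\lfloor1.99K\rfloor$ | $S=o(K/\log K)$ |
| deterministic | $N=2K$ | $S=o(K)$ |

**Relation to LeTCC:** Theorem 3 applies to LeTCC with any fixed regression points and smoothing parameters. Take $N=\lfloor3K/2\rfloor$ and $S=\lfloor K/\log K\rfloor$. Then $(S/N)^3\to0$, but every deterministic scheme has worst-case loss $\Omega(\nu^2)$. This is consistent with [3], whose constant depends on the batch and on $q$.

**One straggler:** With $S=1$ and $N=K+\lceil\sqrt K\rceil$, the deterministic minimax loss is $\Theta(\nu^2)$. The randomized one is $\Theta(\nu^2/\sqrt K)$.

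**The role of the slope:** Coding can improve the order of the minimax loss only when $q\gg\nu$. To see this for $K\le N<K(S+1)$, distribute raw inputs evenly and replace each missing value by any received one. The loss is at most $8q^2S/N$, while Appendix B.4 gives the lower bound $\Omega(\nu^2S/N)$ already for $q=\nu/2$. The value $q=\nu\sqrt K$ in Theorem 3 is the slope a linear function needs in order to take values $\pm\nu$ on an orthonormal batch.

## 6 Related Work

Exact coded computing is available for linear and polynomial maps [1, 2]. Rudow, Rashmi and Guruswami [10] study exact recovery with arbitrary, input-dependent queries, as we allow here. For general functions, Berrut coded computing [7] was followed by LeTCC [3, 4], its versions for random stragglers [5] and for manifolds [6], and B-spline schemes [8]. These works analyze particular encoders and decoders. Parity models [11] use sums of inputs, but train a separate function for the parity workers.

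The closest recent work is Ali's ReSyst [9]. It is exact on affine functions with $K+S$ workers. Its error is bounded by a coding mismatch times the norm of a pseudo-inverse, a decomposition similar to (1). The same paper shows that fewer than $K(S+1)$ workers cannot give arbitrarily small error on Lipschitz functions, and finds the minimax error for a given set of coded inputs. We optimize over the coded inputs as well, and obtain the dependence on $N$, $K$ and $S$.

Spike energy is related to the $s$-height $h_s(V)$ of Roth's analog codes [13, 14], the largest ratio between the first and the $(s+1)$-th largest magnitudes in a codeword. For $m=1$ we have $h_s^2\le\mathcal E_s\le sh_s^2$. The case $s=1$, with height of order $n/r$, is known; see [13] and the account in [15]. For larger $s$, the height determines the energy only up to a factor $s$.

Several of our tools come from elsewhere. Clustering evaluation points to extract low-order terms appears in approximate coded matrix multiplication [12]. The collision count in Theorem 1 extends an argument of Berinde et al. [16] for expanders. Theorem 2 uses coordinate freezing, as in discrepancy theory [18], and a recent theorem of Reis and Rothvoss on zonotopes [17]. Step 2 of the converse in Theorem 3 is a subspace version of a restriction argument used by Bourgain and Tzafriri [19]. The converse in Theorem 4 uses the van Trees method [20]. The gap between Theorems 3 and 4 parallels the gap between uniform and probabilistic guarantees in compressed sensing [21].

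## 7 Conclusions and Future Work

We determined the loss that curvature forces on coded computing in high dimension. At low redundancy, a deterministic scheme needs about $\sqrt{KS\log(2S)}$ extra workers for small loss, and a randomized scheme needs about $S$.

Our results concern orders of growth, and the constant in Theorem 1 is very large. MSCC relies on finite differences, so the optimal deterministic loss under noise remains open. Also open are the window $N=(2-o(1))K$, slopes with $\nu\ll q\ll\nu\sqrt K$, and dimensions $d<K$.

## Appendix A: Preliminaries

### A.1 Test functions

All lower bounds on the loss use the batch $x_k=e_k$ and scalar functions, padded with zeros if $m>1$. Let
$$\phi_k(x)=(1-4\|x-e_k\|^2)_+^3 .$$
This $C^2$ function equals $1$ at $e_k$ and vanishes outside the open ball $B_k$ of radius $1/2$ about $e_k$. These balls are disjoint. Direct differentiation gives $\|\nabla\phi_k\|\le12$ and $\|\nabla^2\phi_k\|_{\rm op}\le24$.

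For $a,v\in\mathbb R^K$, define
$$f_{a,v}(x)=\sum_ka_k\langle x,e_k\rangle-\sum_kv_k\phi_k(x),\qquad\text{so that}\qquad f_{a,v}(e_k)=a_k-v_k .$$
If $\|v\|_\infty\le1$, then $\frac\nu{24}f_{a,v}$ lies in $\mathcal C_\nu$ and has Lipschitz constant at most $\frac\nu{24}(\|a\|+12)$.

Coded inputs are counted with multiplicity. Let $n_k$ be the number of them in $B_k$, so that $\sum_kn_k\le N$. We call a scheme *degenerate* if some $f_{a,0}$ with $a\ne0$ vanishes at all coded inputs.

**Lemma 1.** *For a non-degenerate scheme, there are a subspace $V\subseteq\mathbb R^K$ of codimension at most $N-K$ and a linear map $M:V\to\mathbb R^K$ with the following property. For all $v\in V$ and $T\subseteq[K]$, the function $f_{Mv,\,v_{T^c}}$ vanishes at every coded input outside $\bigcup_{k\in T}B_k$. Its vector of values on the batch is $(Mv-v)+v_T$.*

*Proof.* Define $N\times K$ matrices by $X_{nk}=\langle\tilde x_n,e_k\rangle$ and $\Phi_{nk}=\phi_k(\tilde x_n)$. The matrix $X$ is injective, so its range has codimension $N-K$. Let $V=\{v:\Phi v\in\operatorname{range}X\}$, and define $M$ by $XMv=\Phi v$. Then $f_{Mv,v}$ vanishes at all coded inputs, and $f_{Mv,v_{T^c}}=f_{Mv,v}+\sum_{k\in T}v_k\phi_k$. ∎

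### A.2 Random zonotopes and Gaussian matrices

The next lemma is a special case of [17, Theorem 17]. We reproduce the argument of Reis and Rothvoss for completeness.

**Lemma 2 ([17]).** *Let $h_1,\dots,h_n$ span $\mathbb R^r$, and write $Z_A=\sum_{j\in A}[-h_j,h_j]$. If $A$ contains each index independently with probability $\rho>0$, then $\Pr[Z_A\subseteq2\rho Z_{[n]}]\ge2^{-r}$.*

*Proof.* For $\xi\in\mathbb R_{\ge0}^n$, let
$$Q(\xi)=\Big\{x:\ x+\sum_j\xi_j[-h_j,h_j]\subseteq2\rho Z_{[n]}\Big\}.$$
Fix all coordinates but $\xi_j$. Each line parallel to $h_j$ meets $Q(\xi)$ in a segment of length $(l-2\xi_j\|h_j\|)_+$, where $l$ does not depend on $\xi_j$. Hence $\operatorname{vol}Q(\xi)$ is convex in each coordinate. Jensen's inequality, applied one coordinate at a time, gives
$$\mathbb E\operatorname{vol}Q(\mathbf 1_A)\ge\operatorname{vol}Q(\rho\mathbf 1)\ge\operatorname{vol}(\rho Z_{[n]}).$$
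Since $\operatorname{vol}Q\le2^r\operatorname{vol}(\rho Z_{[n]})$, the set $Q(\mathbf 1_A)$ is nonempty with probability at least $2^{-r}$. It is convex and symmetric, so it then contains $0$. ∎

Let $G$ be a $p\times s$ standard Gaussian matrix with $p\ge9s$, and let $G^+$ be its pseudo-inverse. We use two standard facts (see [22, Appendix A]; for $s=1$ they are facts about the $\chi^2$ law):
$$\mathbb E\|G^+\|^2=\frac s{p-s-1},\qquad \Pr\Big[\|G^+\|_{\rm op}\ge\frac{te\sqrt p}{p-s+1}\Big]\le t^{-(p-s+1)}\quad(t\ge1).$$
By rotation invariance and by integrating the tail, they give
$$\mathbb E[(G^+)^{\top}G^+]=\frac{s}{p(p-s-1)}I_p,\qquad\mathbb E\|G^+\|_{\rm op}^4=O(p^{-2}).\tag{2}$$

## Appendix B: Proof of Theorems

### B.1 Proof of Proposition 1

Write $g\cdot y=\sum_kg_ky_k$ and $\bar y=\frac1K\sum_ky_k$. In this proof, implied constants depend only on the vectors $g_n$. Since $\|\tilde x_n-\bar x\|\le2\eta\|g_n\|_1$, each probe returns
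$$f(\tilde x_n)=(1-\eta)\bar y+\eta\,g_n\cdot y+O(\nu\eta^2).$$

Given $p$ responding probes, write $\mathbf 1/K=\sum_nc_ng_n$. Comparing coordinate sums gives $\sum_nc_n=1$, and hence $\sum_nc_nf(\tilde x_n)=\bar y+O(\nu\eta^2)$. Substituting this estimate of $\bar y$ recovers each of the $p$ values $g_n\cdot y$ up to $O(\nu\eta)$. These $g_n$ form a basis of $U$, so the master obtains $\tilde y\in U$ with $\|\tilde y-P_Uy\|=O(\nu\eta)$. Choose $\eta$ so that this error is at most $\nu$ for every set of $p$ probes.

The vector $y'=y+\tilde y-P_Uy$ satisfies $P_Uy'=\tilde y$ and $\|y_k'-f(x_k)\|\le3\nu$ for all $k$. It is feasible for the decoder, so $\|\hat y_k-f(x_k)\|\le3\nu$ for $k\notin T$. Therefore $v=(\hat y-y')/(6\nu)$ lies in $U^\perp$ and has $\|v_k\|\le1$ outside $T$. For $k\in T$,
$$\|\hat y_k-f(x_k)\|^2\le(6\nu\|v_k\|+3\nu)^2\le72\nu^2\|v_k\|^2+18\nu^2 .$$
Summing over $T$ gives (1). ∎

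### B.2 Proof of Theorem 1

Set $D=100$, $J=\lceil\log(2S)\rceil$ and $b=\lceil12DK/r\rceil$. For $C_1$ large enough, the hypothesis gives
$$104\,e^{100}DSJb^2\le K.\tag{3}$$
Define
$$\Psi=8DSb,\qquad\gamma=\Psi/K,\qquad\lambda=\log(1/\gamma)\ge100 .$$

**Step 1: the checks.** Consider the nondecreasing block lengths
$$b_t=b\quad(1\le t\le D),\qquad b_{D+t}=tJb\quad(1\le t\le DS).$$
By (3), all of them are at most $K$. For each $t$, assign the elements of $[K]$ to $\lceil K/b_t\rceil$ *buckets*, uniformly and independently. Let $\pi_t(k)$ be the bucket of $k$. Split each bucket into as few *blocks* of size at most $b_t$ as possible. These blocks are our subsets. Their number is at most
$$\sum_t\frac{3K}{b_t}\le\frac{3K}b\Big(D+\frac{1+\log(DS)}J\Big)\le\frac{6DK}b\le\frac r2 .$$

**Step 2: few collisions.** Call a set $A\subseteq[K]$ with labels $\ell_k\in\{0,\dots,D+DS\}$ *admissible* if
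$$\sum_{k\in A}\ell_k\le K\qquad\text{and}\qquad\sum_{k\in A}\sum_{t\le\ell_k}b_t\le\Psi .$$
List $A$ in nonincreasing order of labels, and put
$$c_j=\#\{t:\ \pi_t(j)=\pi_t(i)\text{ for some }i\text{ listed before }j\text{ with }\ell_i\ge t\}.$$
The total $\sum_jc_j$ does not depend on how ties are ordered. Indeed, a bucket of $\pi_t$ that contains an element with label at least $t$ contributes its number of elements of $A$ minus one. Other buckets contribute nothing.

We claim that, with positive probability, every admissible labelled set of every size $n\ge1$ satisfies
$$\sum_{j\in A}c_j\le\frac{2n}\lambda\log\frac{13K}n.\tag{4}$$

Fix such a set and reveal the buckets of its elements in order. Given the past, $c_j$ is a sum of independent indicators, one for each $t$. Their means $\mu_t$ satisfy
$$\sum_t\mu_t\le\sum_t\frac{b_t}K\,\#\{i\in A:\ell_i\ge t\}\le\gamma .$$
Thus $\mathbb E[e^{\lambda c_j}\mid\text{past}]\le\prod_t(1+\mu_t/\gamma)\le e$. By Markov's inequality, (4) fails with probability at most $e^n(13K/n)^{-2n}$.

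There are at most $\binom Kn\binom{K+n}n\le(2e^2K^2/n^2)^n$ admissible labelled sets of size $n$. The total failure probability is therefore at most $\sum_{n\ge1}(2e^3/169)^n<1/3$. Fix an outcome for which (4) always holds.

**Step 3: labelling the spikes.** Let $v\in V$ and $|T|\le S$, with $\|v_k\|\le1$ outside $T$. Write $a_k=\|v_k\|$ and
$$\psi(a)=Da+\frac{a^2}{Jb}.$$
We show that $\sum_T\psi(a_k)<\Psi$. This proves the theorem, because it gives $\|v_T\|^2\le Jb\Psi=8DSJb^2$.

Suppose not. After scaling $v$ down, we may assume $\sum_T\psi(a_k)=\Psi$. In particular,
$$\sum_Ta_k\le\Psi/D,\qquad\sum_Ta_k^2\le Jb\Psi.\tag{5}$$
Give $k\in T$ the label $\ell_k=\#\{t:b_t\le a_k/2\}$. By (5), $a_k/(2Jb)\le\sqrt{2DS}\le DS$. There are two cases.

- If $a_k\ge2b$, then $\ell_k=D+\lfloor a_k/(2Jb)\rfloor$, so $\psi(a_k)/2\le a_k\ell_k\le\psi(a_k)$.
- If $a_k<2b$, then $\ell_k=0$ and $\psi(a_k)\le4Db$.

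Consequently,
$$\sum_Ta_k\ell_k\ge\tfrac12(\Psi-4DSb)=\Psi/4.\tag{6}$$
The labelled set $T$ is admissible, and so are its subsets. Indeed, $\sum_T\ell_k\le DS+4S\le K$ by (5) and (3), and $\sum_T\sum_{t\le\ell_k}b_t\le\sum_Ta_k\ell_k/2\le\Psi$.

**Step 4: spikes force collisions.** Rename the elements of $T$ as $1,2,\dots$ so that $a_1\ge a_2\ge\cdots$. The labels are then nonincreasing. For at least $\ell_k-c_k$ values $t\le\ell_k$, the element $k$ is the first element of $T$ in its bucket of $\pi_t$.

For such a $t$, consider the block containing $k$. Its entries sum to zero, and those outside $T$ have total norm at most $b_t\le a_k/2$. Hence
$$\frac{a_k}2\le\sum_{j\in T,\ j>k,\ \pi_t(j)=\pi_t(k)}a_j .$$
Sum this over all such pairs $(k,t)$. Each pair $(j,t)$ appears at most once on the right, and is then counted by $c_j$. We obtain $\frac12\sum_ka_k(\ell_k-c_k)\le\sum_ja_jc_j$. With (6), this gives
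$$\sum_ja_jc_j\ge\Psi/12.\tag{7}$$

**Step 5: contradiction.** Applying (4) to initial segments of $T$ gives $\sum_{j\le n}c_j\le\frac2\lambda\sum_{j\le n}\log(13K/j)$ for every $n\le|T|$. Since the $a_j$ are nonincreasing, summation by parts yields
$$\sum_ja_jc_j\le\frac2\lambda\sum_ja_j\log\frac{13K}j .$$

Let $n_0=\Psi/(Jb)$. By (3), $13K/n_0\le\gamma^{-2}$, so $\log(13K/j)\le2\lambda+\log_+(n_0/j)$. Also,
$$\sum_{j\ge1}\log_+^2(n_0/j)\le\int_0^{n_0}\log^2(n_0/x)\,dx=2n_0 .$$
By (5) and the Cauchy–Schwarz inequality,
$$\sum_ja_jc_j\le\frac{4\Psi}D+\frac2\lambda\sqrt{Jb\Psi\cdot2n_0}=\Big(\frac4D+\frac{2\sqrt2}\lambda\Big)\Psi<0.07\,\Psi .$$
This contradicts (7). ∎

### B.3 Proof of Theorem 2

It suffices to treat $m=1$. We first obtain the logarithm, and then the factor $(n/r)^2$.

**Lemma 3.** *Let $V\subseteq\mathbb R^n$ have dimension at least $\alpha n$, and let $s\ge1$. There are $v\in V$ and a set $T$ with $|T|\le s$ such that $|v_j|\ge1$ on $T$, $|v_j|\le1$ outside $T$, and*
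$$\|v_T\|^2\ge c'(\alpha)\min\{n,s\log(2s)\}.$$

*Proof.* If $s<128/\alpha$, take any $v\in V$ with $\|v\|_\infty=1$, and let $T$ consist of one largest coordinate. Otherwise, let $L=\lfloor\log_2(\alpha s/64)\rfloor\ge1$. Then $L$ is at least $\log(2s)$ times a positive constant depending on $\alpha$. Consider the $L$ *levels*
$$\omega=2^i\cdot32/\alpha,\qquad0\le i<L .$$
Each level is at most $s/4$.

*One step.* Let $W\subseteq V$ be a subspace of dimension at least $\alpha n/2$. The trace of $P_W$ is $\dim W$, so some $k$ has $(P_W)_{kk}\ge\alpha/2$. The unit vector $u=P_We_k/\|P_We_k\|$ then has $u_k^2\ge\alpha/2$. Summing a geometric series over the levels,
$$\sum_\omega\frac{\#\{j:\omega u_j^2>1\}}\omega=\sum_j\ \sum_{\omega:\ \omega u_j^2>1}\frac1\omega\le2\sum_ju_j^2=2 .$$
So, for some level $\omega$, the vector $w=\sqrt\omega\,u\in W$ satisfies
$$\|w\|^2=\omega,\qquad w_k^2\ge\alpha\omega/2\ge16,\qquad\#\{j:|w_j|>1\}\le2\omega/L.\tag{8}$$
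We call $k$ the *peak* of $w$.

*Iteration.* Start with $v=0$, $T=\emptyset$ and $\Omega=0$. While $\Omega<\min\{\alpha n/6,\ sL/4\}$, do the following.

1. Let $F=T\cup\{j:|v_j|\ge1\}$ and $W=\{w\in V:w_F=0\}$.
2. Choose $w\in W$ as in (8), with its sign chosen so that $\langle v,w\rangle\le0$.
3. Add $w$ to $v$, add $\{j:|w_j|>1\}$ to $T$, and add $\omega$ to $\Omega$.

By induction, $\|v\|^2\le\Omega$ and $|T|\le2\Omega/L$. So $|F|\le3\Omega<\alpha n/2$ at the start of each round, and $W$ has the required dimension. Each round increases $\Omega$ by at least $32$, so the process stops. At that point
$$|T|\le\frac2L\Big(\frac{sL}4+\frac s4\Big)\le s .$$

A coordinate outside the final $T$ changes only while its magnitude is below $1$, and then by at most $1$. So it ends below $2$. A peak $k$ has $|v_k|<1$ before its round and never changes afterwards. It therefore ends with $|v_k|\ge|w_k|-1\ge3$, and with $v_k^2\ge w_k^2/4\ge\alpha\omega/8$.

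The peaks of different rounds are distinct. Hence the vector $v/2$ and the set $\{j\in T:|v_j|\ge2\}$ have the required form, with energy at least $\alpha\Omega/32$. ∎

If $n<32r$, Lemma 3 already proves the theorem. Assume $n\ge32r$. After passing to a subspace, we may write $V=\ker H$, where $H$ is an $r\times n$ matrix of rank $r$.

Apply Lemma 2 to the columns of $H$, with $\rho=8r/n\le1/4$. The Chernoff bound gives $\Pr[|A|\le4r]\le e^{-r}<2^{-r}$. So there is a set $A$ with
$$|A|>4r\qquad\text{and}\qquad Z_A\subseteq2\rho Z_{[n]} .$$

The vectors of $V$ supported on $A$ form a space of dimension at least $3|A|/4$. Lemma 3 gives such a vector $w$, and a set $T\subseteq A$, with $\|w_T\|^2\ge c'(3/4)\min\{r,s\log(2s)\}$. Since $Hw_{T^c}\in Z_A$, there is $u\in\mathbb R^n$ with $Hu=Hw_{T^c}$ and $\|u\|_\infty\le2\rho$. Put
$$v=\frac{w_T+u}{2\rho}.$$
Then $Hv=0$ and $\|v_{T^c}\|_\infty\le1$. On $T$ we have $|u_j|\le1/2\le|w_j|/2$. Therefore
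$$\mathcal E_s(V)\ge\frac{\|w_T\|^2}{16\rho^2}\ge\frac{c'(3/4)}{1024}\Big(\frac nr\Big)^2\min\{r,s\log(2s)\}.$$
Since $(n/r)^2r\ge n$, the theorem follows. ∎

### B.4 Proof of Theorem 3

Write $r=N-K$.

**Upper bounds.** With $U=\mathbb R^K$, MSCC uses $K+S$ probes, and (1) gives
$$\mathcal R(\hat f)\le18\nu^2|T|/K\le18\nu^2.\tag{9}$$

This proves (i) when $C_1KS\log(2S)>r^2$. Otherwise $S\le r/4$, as we may assume $C_1\ge6$. Let $U$ be spanned by $\mathbf 1$ and the indicators of the subsets in Theorem 1. There are at most $r/2+1+S\le r$ probes, so every input is also sent raw, and $|T|\le S$. Proposition 1 and Theorem 1 now give (i).

For (ii), take $U=\mathbb R^K$. By (9), we may assume $S<N/8$. The number of raw workers is $N'=N-K-S\ge\max\{K-S,\,3N/8\}$.

- If $N'<K$, then $|T|\le(K-N')+S\le2S$ and $K>3N/8$.
- If $N'\ge K$, each input has at least $N'/(2K)$ copies, so $|T|\le2KS/N'$.

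In both cases $|T|/K\le16S/(3N)$, and (9) gives (ii).

**Lower bounds.** Fix any scheme for the batch of Appendix A.1.

*Step 1: invisible functions.* Let $\Gamma$ be the supremum of $\|a-v\|^2$ over all pairs $(a,v)$ such that $\|v\|_\infty\le1$ and $f_{a,v}$ vanishes at all but at most $S$ coded inputs.

Scale such a pair down, if necessary, so that $\|a-v\|^2\le K$. Then $\|a\|\le2\sqrt K$, so the two functions $\pm\frac\nu{24}f_{a,v}$ lie in $\mathcal C_\nu$ and are $\nu\sqrt K$-Lipschitz. When the exceptional workers straggle, the decoder receives only zeros under both. By the parallelogram law, its worst-case loss is at least
$$\frac{\nu^2}{576}\cdot\frac{\min\{\Gamma,K\}}K.\tag{10}$$

Suppose $N<K(S+1)$, and let $j=\max\{1,\lfloor SK/N\rfloor\}$. The $j$ least populated balls $B_k$ contain at most $\lfloor jN/K\rfloor\le S$ coded inputs. Taking $a=0$, and $v$ the indicator of these balls, gives
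$$\Gamma\ge j\ge\max\{1,\,SK/(2N)\}.\tag{11}$$
This proves (ii), with test functions that are $\nu/2$-Lipschitz.

For (i), we may assume $\Gamma<\infty$. The scheme is then non-degenerate. Take $V$ and $M$ from Lemma 1, and write $Ev=Mv-v$.

*Step 2: $E$ is small after removing a few coordinates.* Lemma 1 with $T=\emptyset$ shows that $\|Ev\|^2\le\Gamma$ on $V\cap[-1,1]^K$. Put $\theta=4\Gamma/(\delta K)$, and let $v^*$ maximize the quadratic form
$$Q(v)=\|Ev\|^2-\theta\|v\|^2$$
over this set. Let $F=\{k:|v_k^*|=1\}$. Since $Q(v^*)\ge Q(0)=0$, we have $\theta|F|\le\theta\|v^*\|^2\le\Gamma$. Thus $|F|\le\delta K/4$.

If $w\in V$ vanishes on $F$, then $v^*\pm tw$ are feasible for small $t$. The identity $Q(v^*+tw)+Q(v^*-tw)=2Q(v^*)+2t^2Q(w)$ forces $Q(w)\le0$. Therefore
$$\|Ew\|^2\le\theta\|w\|^2\qquad\text{for all }w\in V\text{ with }w_F=0.\tag{12}$$

*Step 3: reduction to spike energy.* For $\kappa\ge1$, let $I=\{k\notin F:n_k\le\kappa\}$ and $s=\lfloor S/\kappa\rfloor$. Let $V_I$ be the space of vectors of $V$ supported on $I$. It has codimension at most $r$ in $\mathbb R^I$.

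Take $v\in V_I$ and $T\subseteq I$ with $|T|\le s$, $\|v_{T^c}\|_\infty\le1$ and $\|v_T\|^2\le K$. The balls indexed by $T$ contain at most $S$ coded inputs, so Lemma 1 gives $\|Ev+v_T\|^2\le\Gamma$. Since $\|v\|^2\le2K$, inequality (12) gives $\|Ev\|^2\le8\Gamma/\delta$. By the triangle inequality, $\|v_T\|\le4\sqrt{\Gamma/\delta}$. Any vector in Definition 1 can be scaled down to satisfy $\|v_T\|^2\le K$, so
$$\Gamma\ge\frac\delta{16}\min\{K,\ \mathcal E_s(V_I)\}.\tag{13}$$

*Step 4: the choice of $\kappa$.* Suppose $r\le K/10$, and take $\kappa=1$, so that $s=S$. At most $N/2\le0.55K$ indices have $n_k\ge2$. Hence $|I|\ge K/5\ge2r$. Theorem 2 with $\alpha=1/2$, together with (13) and (10), proves (i).

Suppose $r>K/10$. It is enough to show that $\Gamma$ is at least $\min\{K,S\log(2S)\}$ times a positive constant depending on $\delta$. If $S<8/\delta$, this follows from (11). Otherwise take $\kappa=8/\delta$, so that $s\ge\max\{1,\delta S/16\}$. At most $\delta K/4$ indices have $n_k>\kappa$, so $|I|\ge(1-\delta/2)K$. Since $r\le(1-\delta)K\le(1-\delta/2)|I|$, Theorem 2 applies with $\alpha=\delta/2$. Now (13) and (10) complete the proof. ∎

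### B.5 Proof of Theorem 4

Again write $r=N-K$, so that $S\le r\le K$.

**Upper bound.** If $r<12S$, then $\sigma_0=0$, and (9) suffices. Assume $r\ge12S$. Send each raw input to one worker, and send the origin to $S+1$ workers. Each remaining worker $i$ receives
$$z_i=K^{-1/2}\sum_kg_{ik}x_k ,$$
where the $g_{ik}$ are independent standard Gaussians.

Fix $f$ and $\mathcal F$. Let $T$ be the set of missing inputs, and let $s=|T|$. For $k\notin T$, the master outputs the raw result, with mean squared error at most $\sigma_0^2$. So we may assume $s\ge1$. The number $p$ of responding Gaussian workers satisfies $p\ge r-3S\ge\max\{9s,\,3r/4\}$.

Write $f(x)=f(0)+Ax+\Delta(x)$ with $A=Df(0)$. Then $\|\Delta(x)\|\le\nu\|x\|^2/2$ and $\|D\Delta(x)\|_{\rm op}\le\nu\|x\|$. The master has at least one result $f(0)+\epsilon_0$ from the origin, and subtracts it from all other results. It multiplies the corrected result of Gaussian worker $i$ by $\sqrt K$. It then subtracts $g_{ik}$ times the corrected raw result, for each $k\notin T$.

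Split $z_i=z_i'+z_i''$, where $z_i''$ collects the terms with $k\in T$. The quantity just computed equals $\sum_{k\in T}g_{ik}Ax_k+\xi_i'+\xi_i''$, where
$$\xi_i'=\sqrt K\big(\Delta(z_i')+\epsilon_i-\epsilon_0\big)-\sum_{k\notin T}g_{ik}\big(\Delta(x_k)+\epsilon_k-\epsilon_0\big),\qquad\xi_i''=\sqrt K\big(\Delta(z_i)-\Delta(z_i')\big).$$

The Gaussian vectors $z_i'$ and $z_i''$ satisfy $\mathbb E\|z_i'\|^8\le105$ and $\mathbb E\|z_i''\|^8\le105(s/K)^4$. Also $\|\xi_i''\|\le\sqrt K\nu\|z_i''\|(\|z_i'\|+\|z_i''\|)$. The terms of the sum in $\xi_i'$ are uncorrelated. Hence
$$\mathbb E\|\xi_i'\|^2=O\big(K(\nu^2+\sigma_0^2)\big),\qquad\mathbb E\|\xi_i''\|^4=O(\nu^4s^2).$$

Let $G=(g_{ik})$ be the $p\times s$ matrix indexed by the responding Gaussian workers and by $T$. Least squares estimates $(Ax_k)_{k\in T}$ with error $G^+(\xi'+\xi'')$. The array $\xi'$ is independent of $G$. By (2) and the Cauchy–Schwarz inequality,
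$$\mathbb E\|G^+\xi'\|^2=O\big(K(\nu^2+\sigma_0^2)s/p\big),\qquad\mathbb E\|G^+\xi''\|^2\le\big(\mathbb E\|G^+\|_{\rm op}^4\ \mathbb E\|\xi''\|^4\big)^{1/2}=O(\nu^2s).$$

For $k\in T$, the master outputs this estimate of $Ax_k$ plus $f(0)+\epsilon_0$. This adds the error $\epsilon_0-\Delta(x_k)$. The total loss is therefore at most $\sigma_0^2+O\big((\nu^2+\sigma_0^2)S/r\big)$.

**Lower bound.** Rescale the outputs so that $\nu=24$. Draw $f=f_{a,v}$, where $a\sim\mathcal N(0,\tau^2I)$ and the $v_k$ are independent with density $\cos^2(\pi x/2)$ on $[-1,1]$. This density has Fisher information $\pi^2$. Let the noise be Gaussian with variance $\sigma_0^2$, and let the stragglers be a uniformly random set of size $S$.

This prior does not depend on the scheme. By Fatou's lemma, it suffices to bound the lower limit, as $\tau\to\infty$, of the Bayes loss for each fixed choice of coded inputs.

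Fix $\mathcal F$ and a test function $g=f_{a',v'}$. Move $(a,v,(\epsilon_n)_{n\in\mathcal F})$ in the direction $(a',v',(-g(\tilde x_n))_{n\in\mathcal F})$. The received results do not change, while $f(e_k)$ changes at rate $g(e_k)$. Integration by parts along this direction shows that the expected product of the error $\hat f(e_k)-f(e_k)$ and the directional score of the prior equals $g(e_k)$. By the Cauchy–Schwarz inequality,
$$\mathbb E\big(\hat f(e_k)-f(e_k)\big)^2\ge\frac{g(e_k)^2}{\pi^2\|v'\|^2+\|a'\|^2/\tau^2+\sum_{n\in\mathcal F}g(\tilde x_n)^2/\sigma_0^2}.\tag{14}$$
When $\sigma_0=0$, we use (14) only for functions $g$ that vanish at the responding inputs, and omit the last term. The middle term disappears as $\tau\to\infty$.

Let $I=\{k:n_k\le1\}$. Then $|I|\ge K-N/2\ge\delta K/2$. For $k\in I$ and $\sigma_0>0$, taking $g=\phi_k$ gives mean squared error at least $1/(\pi^2+\sigma_0^{-2})$. Since $\sigma_0\le\nu$, this proves the term $\sigma_0^2$.

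For $k\in I$, with probability at least $S/N$, no responding input lies in $B_k$. On this event $g=\phi_k$ gives error at least $1/\pi^2$. This proves the term $\nu^2S/r$ when $r>K/10$.

Now let $r\le K/10$. For a degenerate scheme, (14) with $v'=0$ makes the limiting loss infinite. Otherwise take $V$ and $M$ from Lemma 1, and let $P=P_V$. We have $\sum_k(1-P_{kk})\le r$ and $|I|\ge0.45K$. So at least $K/5$ indices $k\in I$ satisfy $1-P_{kk}\le4r/K$.

Fix such a $k$, and let $w=Pe_k$. Then
$$\|w\|\le1,\qquad w_k=P_{kk}\ge\tfrac12,\qquad\sum_{j\ne k}w_j^2=P_{kk}(1-P_{kk})\le4r/K .$$
The function $g=f_{Mw,w}$ vanishes at all coded inputs. There are two cases.

- If $|g(e_k)|\ge1/4$, then (14) gives limiting error at least $1/(16\pi^2)$ for every $\mathcal F$.
- Otherwise, $g+w_k\phi_k$ is at least $1/4$ at $e_k$ and vanishes at all coded inputs outside $B_k$. Its bump coefficients have squared norm at most $4r/K$. With probability at least $S/N$, (14) then gives limiting error at least $K/(64\pi^2r)$.

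Since $S\le r$ and $N\le2K$, the expected error at $e_k$ is at least $S/(128\pi^2r)$ in both cases. Averaging over $k$ completes the proof. ∎
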